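# A Short Proof that Multicommodity Flows over Time with Rate-Dependent Transit Times are $\mathcal{NP}$-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall and Schilling showed that the multicommodity flow over time problem with rate-dependent transit times is $\mathcal{NP}$-hard for two commodities, and also on series-parallel graphs if the number of commodities is unbounded. Their proof rests on the corresponding result for constant transit times and on a property of the instances behind it. We prove both statements directly from PARTITION, using one chain of unit capacity edges. The proof works with or without storage at nodes.

## 1 Introduction

Flows over time go back to Ford and Fulkerson [3], who solved the single commodity case with constant transit times. With several commodities the problem is $\mathcal{NP}$-hard, as Hall, Hippler, and Skutella [5] proved both for two commodities and for series-parallel graphs.

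In the *rate-dependent* model of Hall and Schilling [6], each edge has a region of admissible combinations of flow rate and pace. Their Theorem 4.1 carries the two hardness results over to this model. Its proof chooses rectangular regions and translates flows between the two models in both directions. The pace constraint binds only the sum of all commodities, so the translation also needs the fact that, in the instances of [5], no edge of positive transit time is shared by two commodities. A complete verification therefore includes the reductions of [5].

**Contribution and Outline.** We give a self-contained proof for the same class of regions, with all capacities equal to one. The only hardness result we use is that of PARTITION. We need no translation between models, no time-expanded graph, and no path decomposition.

A main commodity has to cross a chain of two-way choices, while a blocking flow leaves it room for only one unit on each branch. The two cases of the theorem differ only in whether the blocking flow consists of many commodities or of one. One count of total flow amounts shows that the commodities stay apart, and one induction then extracts a partition.

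The ingredients have a history. Chains that encode PARTITION are a standard device; see Klinz and Woeginger [7] for minimum cost flows over time and Bläsius et al. [2] for time-dependent capacities. Saturating such a chain with two units of flow under a length bound is known from fractional length-bounded flows, see Baier et al. [1]. As we recall it, the use of extra commodities to consume capacity is also the idea behind [5], which is the closest earlier work. We have not compared the gadgets in detail and claim no priority for them. What we offer is the short, direct argument.

Sections 2 and 3 fix the definitions, and Section 4 contains the proof.

## 2 Preliminaries

Let $G=(V,E)$ be a directed graph, possibly with parallel edges. It is *series-parallel* if it can be built from single edges by series and parallel compositions. Each commodity $k$ has a source $s_k$, a sink $t_k$, and a demand $d_k$.

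**2.1 Static Flows.** For a static flow $z$ and $E'\subseteq E$ we write $z(E'):=\sum_{e\in E'}z_e$. If $z$ is an $s$–$t$ flow of value $d$, then flow conservation gives, for every $h:V\to\mathbb R$,

$$\sum_{e=(v,w)\in E} z_e\,\bigl(h(w)-h(v)\bigr)=d\,\bigl(h(t)-h(s)\bigr).\tag{2.1}$$

**2.2 Partition.** We are given positive integers $a_1,\dots,a_n,B$ with $\sum_i a_i=2B$. The question is whether $\sum_{i\in A}a_i=B$ for some $A\subseteq\{1,\dots,n\}$. This problem is $\mathcal{NP}$-complete [4].

## 3 The Rate-Dependent Model

We recall the model of [6]. A flow over time with horizon $T$ specifies a measurable rate $f_{e,k}(\theta,p)\ge0$ of commodity $k$ at time $\theta\in[0,T)$ and relative position $p\in[0,1]$ on edge $e$. Rates are zero at all other times. Put

$$D_{e,k}(\xi,p):=\int_{-\infty}^{\xi}f_{e,k}(\theta,p)\,d\theta,\qquad t_{e,k}(\alpha,p):=\min\{\xi\mid D_{e,k}(\xi,p)=\alpha\},$$

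for amounts $0<\alpha\le D_{e,k}(T,0)$. The functions $f_e$, $D_e$, and $t_e$ are defined in the same way for the sum of all commodities.

**Flow Conservation.** On an edge, the *total* $D_{e,k}(T,p)$ must not depend on $p$, and $t_{e,k}$ and $t_e$ must be weakly increasing and differentiable in $p$.

At a node other than $s_k$ and $t_k$, the amount of commodity $k$ that has left by time $\xi$ is at most the amount that has arrived by then. Equality is required for $\xi=T$, and for all $\xi$ if storage is forbidden. The demand is satisfied if the totals of commodity $k$ form a static $s_k$–$t_k$ flow of value $d_k$.

**Pace and Feasibility.** The *pace* at $(\theta,p)$ is $\partial t_e(\alpha,p)/\partial p$ if $t_e(\alpha,p)=\theta$ for some $\alpha$, and $\infty$ otherwise. A flow is *feasible* if, for all $e$, $\theta\in[0,T)$, and $p$, the pair consisting of $f_e(\theta,p)$ and the pace lies in a given closed region $F_e$. The *multicommodity flow over time problem* asks for a feasible flow with a given horizon $T$ that satisfies all demands.

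We call $F_e$ *rectangular*, with *capacity* $u_e$ and *free flow pace* $\tau_e\ge 0$, if

$$F_e=[0,u_e]\times[\tau_e,\infty].$$

These are the regions used in the hardness proof of [6].

**Lemma 3.1.** *Every feasible flow satisfies $D_{e,k}(\xi+\tau,1)\le D_{e,k}(\xi,0)$ for all $\xi\in\mathbb R$ with $\tau=0$. If $F_e$ is rectangular and $e$ carries no commodity other than $k$, this also holds with $\tau=\tau_e$.*

*Proof.* Otherwise choose $\alpha$ with $D_{e,k}(\xi,0)<\alpha<D_{e,k}(\xi+\tau,1)$. Then $t_{e,k}(\alpha,1)-t_{e,k}(\alpha,0)<\tau$. For $\tau=0$ this contradicts monotonicity in $p$.

In the second case $t_{e,k}=t_e$. As $\alpha$ is less than the total on $e$, we have $t_e(\alpha,p)<T$ for all $p$. Feasibility thus gives $\partial t_e(\alpha,p)/\partial p\ge\tau_e$ for all $p$, contradicting the mean value theorem. $\diamondsuit$

## 4 $\mathcal{NP}$-Hardness

**Theorem 4.1.** *The multicommodity flow over time problem with rate-dependent transit times is $\mathcal{NP}$-hard*

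*(a) for every fixed number of at least two commodities, and*

*(b) on series-parallel graphs, if the number of commodities is part of the input.*

*Both statements hold with and without storage at nodes, even if all regions are rectangular with capacity one.*

The proof occupies Sections 4.1–4.3. In (a) it suffices to treat two commodities, since more can be placed on isolated edges.

### 4.1 The Construction

Given an instance of PARTITION, set $T:=(2n+1)B+1$. All edges have capacity one. The *chain* has nodes $v_0,\dots,v_n$. For $i=1,\dots,n$, its *stage* $i$ consists of the two *branches* $2i-1$ and $2i$, shown here with their free flow paces:

$$v_{i-1}\xrightarrow{\ 0\ }x_{2i-1}\xrightarrow{\ 0\ }y_{2i-1}\xrightarrow{\ 2B\ }v_i,\qquad\quad v_{i-1}\xrightarrow{\ B\ }x_{2i}\xrightarrow{\ 0\ }y_{2i}\xrightarrow{\ B+a_i\ }v_i .$$

We call $(x_j,y_j)$ *gate* $j$, and the other edges of the chain *connectors*. The *main commodity* has source $v_0$, sink $v_n$, and demand $2$. The *blocking flow* depends on the case.

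- **Case (a).** For $j=2,\dots,2n$, add two *return edges* from $y_j$ to $x_{j-1}$, with free flow paces $0$ and $1$. There is one blocking commodity, from $x_{2n}$ to $y_1$, with demand $T-1$.
- **Case (b).** Add no edges, so that the graph is series-parallel. For each $j=1,\dots,2n$ there is a blocking commodity from $x_j$ to $y_j$ with demand $T-1$.

Both instances can be written down in polynomial time.¹ We show that each has a solution if and only if the PARTITION instance does.

¹ In [6] it is assumed, as a normalization, that sources have no incoming and sinks no outgoing edges. Attaching a pendant edge of free flow pace $0$ to each blocking terminal achieves this and does not affect the proof.

### 4.2 From a Partition to a Flow

We send flow in *packets*. A packet is one unit of flow that enters an edge at rate one during a *slot* $[\theta,\theta+1)$, $\theta\in\{0,\dots,T-1\}$, crosses it at free flow pace, and enters its next edge at once. Thus $f_{e,k}(\theta,p)=f_{e,k}(\theta-p\tau_e,0)$, and all functions $t_{e,k}$ and $t_e$ have slope $\tau_e$ in $p$. Such a flow uses no storage. It is feasible if all packets arrive by slot $T-1$ and no two enter the same edge in the same slot.

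Let $\sum_{i\in A}a_i=B$. Two packets of the main commodity start in slot $0$. In stage $i$, the first takes branch $2i$ if $i\in A$ and branch $2i-1$ otherwise. The second takes the other branch. Both reach $v_n$ in slot $2nB+B=T-1$.

Each of them reaches $v_{i-1}$ in a slot between $(2i-2)B$ and $(2i-1)B$. Hence gate $j$ is used in a single slot $\theta_j\in[(j-1)B,\,jB]$, and in particular

$$\theta_1\le\theta_2\le\dots\le\theta_{2n}.\tag{4.2}$$

The blocking flow fills the other $T-1$ slots of every gate. Its packet number $r\in\{0,\dots,T-2\}$ crosses gate $j$ in slot $r$ if $r<\theta_j$, and in slot $r+1$ otherwise. In case (b) this completes the solution.

In case (a), packet $r$ has to pass the gates in the order $2n,\dots,1$. By (4.2), its slot at gate $j-1$ is equal to its slot at gate $j$ or is one later. It takes the return edge of pace $0$ or $1$ accordingly. Distinct packets leave a gate in distinct slots, so they do not meet on a return edge.

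### 4.3 From a Flow to a Partition

Consider any feasible flow that satisfies the demands, with or without storage. Let $m_e$ and $b_e$ be the totals of the main commodity and of the blocking flow on edge $e$. The capacities give $m_e+b_e\le T$.

**The Commodities Stay Apart.** We claim:

> $(*)$ The main commodity sends exactly one unit through each branch and uses no return edge. The blocking flow uses no connector.

In case (b) the graph is acyclic and gate $j$ is the only $x_j$–$y_j$ path. So the blocking flow puts $T-1$ units on each gate and nothing elsewhere.

In case (a), let $\Gamma$, $C$, and $R$ be the sets of gates, connectors, and return edges. Define two functions on the nodes as follows, where branch $j$ belongs to stage $i$. The last three columns give their increments from tail to head.

| | $v_i$ | $x_j$ | $y_j$ | on $\Gamma$ | on $C$ | on $R$ |
|---|---|---|---|---|---|---|
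| $h$ | $i$ | $i-1$ | $i$ | $1$ | $0$ | $\le-1$ |
| $h'$ | $-2i$ | $-j$ | $1-j$ | $1$ | $\le-1$ | $0$ |

Applying (2.1) to $m$ with $h$, and to $b$ with $h'$, gives

$$2n\le m(\Gamma)-m(R),\qquad 2n(T-1)\le b(\Gamma)-b(C).$$

The left-hand sides add up to $2nT$, while $m(\Gamma)+b(\Gamma)\le 2nT$. Hence $m(R)=b(C)=0$. The blocking flow is thus confined to gates and return edges, and again it puts $T-1$ units on each gate.

In both cases the main commodity stays in the chain and has room for at most one unit on each gate. Since two units cross every stage, $(*)$ follows.

**Extracting the Partition.** From now on we consider only the main commodity. Let $P_i(\theta)$ and $Q_i(\theta)$ be the amounts that have entered branches $2i-1$ and $2i$ by time $2(i-1)B+\theta$. Put $N_{i-1}:=P_i+Q_i$ for $i=1,\dots,n$, and let $N_n(\theta)$ be the amount that has reached $v_n$ by time $2nB+\theta$. These functions are continuous and weakly increasing. By $(*)$, each $P_i$ and $Q_i$ rises from $0$ to $1$, and each $N_i$ from $0$ to $2$.

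By $(*)$, Lemma 3.1 applies with $\tau=\tau_e$ to every edge of the chain: connectors carry only the main commodity, and gates have $\tau_e=0$. Together with flow conservation at $x_j$, $y_j$, and $v_i$, this yields

$$N_i(\theta)\le P_i(\theta)+Q_i(\theta-a_i)\qquad\text{for }\theta\in\mathbb R,\ i=1,\dots,n.\tag{4.3}$$

In particular $N_i\le N_{i-1}$, so all our functions vanish for $\theta\le0$.

For $\theta\ge0$ let $\psi_i(\theta)$ be the largest subset sum of $a_1,\dots,a_i$ that does not exceed $\theta$, with $\psi_0:=0$. Clearly $\psi_i(\theta)\ge\psi_{i-1}(\theta)$ and $\psi_i(\theta+a_i)\ge\psi_{i-1}(\theta)+a_i$. Therefore

$$\begin{aligned}
\int\psi_i\,dN_i&\ \ge\ \int\psi_i(\theta)\,dP_i(\theta)+\int\psi_i(\theta+a_i)\,dQ_i(\theta)\\
&\ \ge\ \int\psi_{i-1}\,dP_i+\int(\psi_{i-1}+a_i)\,dQ_i\ =\ \int\psi_{i-1}\,dN_{i-1}+a_i .
\end{aligned}$$

To see the first inequality, write the increasing step function $\psi_i$ as a nonnegative combination of indicator functions of half-lines $[r,\infty)$. For one such indicator the inequality reads

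$$2-N_i(r)\ \ge\ \bigl(1-P_i(r)\bigr)+\bigl(1-Q_i(r-a_i)\bigr),$$

which is (4.3).

Summing over $i$ gives $\int\psi_n\,dN_n\ge 2B$. On the other hand, both units arrive by time $T$, so $dN_n$ is a measure of mass $2$ on $[0,B+1)$. On this interval $\psi_n\le\psi_n(B)$, because subset sums are integers. Hence

$$2B\ \le\ \int\psi_n\,dN_n\ \le\ 2\,\psi_n(B).$$

So $\psi_n(B)=B$, that is, $B$ is a subset sum. This completes the proof of Theorem 4.1. $\diamondsuit$

**Remark.** Read the $\tau_e$ as constant transit times. The flow of Section 4.2 is then still feasible, and the inequality of Lemma 3.1 holds by definition. The same proof therefore gives (a) and (b) in the constant transit times setting of [5].

### 4.4 Non-Rectangular Regions

The statement in [6] does not restrict the regions. If we use that freedom and allow regions that forbid small positive rates, a few lines suffice. The mechanism is that of static flows with minimum quantities, see Thielen and Westphal [8]. Theorem 4.1 shows that hardness does not depend on such regions.

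**Proposition 4.2.** *With arbitrary closed regions, the problem is $\mathcal{NP}$-hard for one commodity on a series-parallel graph with four nodes, with or without storage.*

*Proof.* Take edges $(s,v)$ and $(w,t)$ with region $[0,B]\times[0,\infty]$, and $n$ parallel edges from $v$ to $w$, the $i$th with region $\{0,a_i\}\times[0,\infty]$. We ask for $B$ units to be sent from $s$ to $t$ with $T=1$. A partition gives a solution with constant rates and pace $0$.

Conversely, in any solution at most $B\theta$ units enter $(s,v)$ by time $\theta\in[0,1]$, and at least $B-B(1-\theta)=B\theta$ units enter $(w,t)$ by then. By Lemma 3.1 and flow conservation, exactly $B\theta$ units enter the parallel edges by time $\theta$. Their inflow rates thus sum to $B$ at almost every time, and any such time exhibits a partition. $\diamondsuit$

## 5 Conclusion

We derived both hardness results for the rate-dependent model from one chain of unit capacity edges with rectangular regions. As the reduction starts from PARTITION, it shows weak $\mathcal{NP}$-hardness. The return edges make our two-commodity graph cyclic, so the argument does not decide whether, with rectangular regions, the problem is hard for two commodities on series-parallel graphs.
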